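# Inference on consumer surplus under the Slutsky restriction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how precisely the welfare effect of a price change can be learned when mean demand is only known to come from utility maximization. The data are $n$ independent observations on $J$ goods. Quantities have a known bound, and prices and income are exogenous with a density between known positive bounds. We construct a confidence interval for exact consumer surplus that is centered at a shape restricted estimate. It is valid in finite samples without smoothness assumptions or bounds on income effects. If the true preferences are smooth, its expected length is $O(n^{-2/(J+8)})$. Conversely, at every smooth preference with a negative definite Slutsky matrix and nondegenerate errors, every valid interval has length at least of this order when $J\ge3$, and at least of order $(n\log n)^{-1/5}$ when $J=2$. These rates are polynomially slower than the modulus of continuity, the usual benchmark under convex restrictions. We also obtain a uniform confidence band for the expenditure function whose width at such preferences is optimal up to a logarithmic factor.

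**Keywords:** Shape restrictions, Slutsky restriction, consumer surplus, adaptive confidence intervals.

## 1 Introduction

A main reason to estimate demand is to measure the welfare effect of a price change. This calculation presumes utility maximization, and hence the Slutsky restriction. Nonparametric confidence intervals for welfare also rely on smoothness of demand, which economic theory does not supply and the data cannot confirm. Some restriction is indispensable, because welfare is an integral of demand along a curve that almost surely contains no observations. We ask whether utility maximization can be that restriction, and what precision it delivers.

The question arises from Freyberger and Reeves (2018). They obtain uniformly valid confidence sets for functions and functionals that contain a restricted estimator and are therefore never empty. Their theory needs a convex parameter space, which excludes the Slutsky restriction. It also controls the bias through smoothness assumptions, and it leaves adaptivity and formal power results open. We address these issues for welfare, using a different construction.

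We assume that mean demand for $J$ goods is rational, that quantities are bounded, and that budgets are exogenous with a density bounded above and below. The bounds are known. There are two main results.

First, we construct an interval that covers with probability at least $1-\alpha$ for every rational demand function. Demand may be discontinuous, income effects may be arbitrarily large, and welfare need not be point identified. If the true expenditure function is regular and demand has three bounded derivatives, the expected length is at most a multiple of
$$\tau_n=n^{-2/(J+8)}.$$
Thus smoothness affects the length of the interval but not its coverage.

Second, this rate cannot be improved at any single regular preference with a negative definite Slutsky matrix and nondegenerate errors, even by an interval designed for that preference. The upper and lower bounds agree up to a constant for $J\ge3$. For $J=2$ a gap of $(\log n)^{1/5}$ remains.

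The rate does not come from a least favorable pair of demand functions. Every rational demand within $L^2$ distance $n^{-1/2}$ of a regular one has a welfare effect within $O(\tau_n^{(J+4)/(J+3)})$ of it. The difficulty is that welfare can be changed by altering demand only in a very thin layer of budgets, and this layer can have many different shapes.

We next relate these results to earlier work. Hausman and Newey (1995) develop nonparametric inference on exact consumer surplus for smooth demand. Blundell, Horowitz, and Parey (2012) impose the Slutsky restriction in estimation. Horowitz and Lee (2017) and Chernozhukov, Newey, and Santos (2023) provide inference under nonlinear restrictions, with assumptions that make the approximation bias negligible. Freyberger and Kappenberg (2026) study the choice of the restricted estimator under finitely many linear inequalities.

The revealed preference approach of Afriat (1967) and Varian (1982) needs no smoothness. Blundell, Browning, and Crawford (2003) and Kitamura and Stoye (2019) use it to derive bounds from finitely many price vectors. Mas-Colell (1977) and Beigman and Vohra (2006) recover preferences and demand under a Lipschitz condition in income. Chambers, Echenique, and Lambert (2021) and Kübler, Malhotra, and Polemarchakis (2021) study recovery from finite data. The paper arXiv:2208.03737 derives welfare intervals from sample complexity bounds for a maintained class of demands. We know of no earlier result on the optimal length of intervals that are valid over all rational demands.

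In statistics, Dümbgen (2003) and Cai, Low, and Xia (2013) show that monotonicity or convexity permits valid inference that adapts to the true function. For linear functionals over convex sets, the attainable length is governed by a modulus of continuity (Donoho 1994; Cai and Low 2004a; Armstrong and Kolesár 2018). Cai and Low (2004b) show that the modulus can be misleading for unions of many convex sets. We find that it is misleading for the basic restriction of consumer theory.

Several of our tools have precedents. Testing the fit of a preliminary estimator on a second subsample follows Robins and van der Vaart (2006), and our statistics resemble those of Zheng (1996). The lower bound uses the mixture method (Ingster and Suslina 2003). Its random layers are inspired by the unpredictable paths of Benjamini, Pemantle, and Peres (1998) and Häggström and Mossel (1998), which Arias-Castro, Candès, Helgason, and Zeitouni (2008) apply to path detection.

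**Outline:** Section 2 explains the rate in an example. Section 3 describes the model, the interval, and the uniform band. Section 4 contains the lower bound, and Section 5 concludes. All proofs are in the appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $|S|$ for the Lebesgue measure of a set. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $\alpha$ and on the fixed quantities introduced in Section 3.

## 2 Illustrative example

This section is informal and is not used in the proofs. Suppose there are two goods and demand for the first is $g(p,w)=a-p$, where $p$ is its price and $w$ is income. A consumer starts at $(p^0,w^0)$ and the price moves to $p^1$. Let $y$ denote income in excess of the amount that keeps her at the initial utility level.

In the $(p,y)$ plane, the level curves of indirect utility are horizontal. Any other family of noncrossing curves with $y''\le1$ also describes a rational consumer, whose demand exceeds $g$ by the slope of the curves.

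Take a smooth function $F$ supported on $[-1,1]$ with $F(0)=1$, and consider the solutions of
$$y'(p)=F\left(\frac{y(p)-\varphi(p)}{\delta}\right)\varphi'(p).$$
They do not cross, and $\varphi$ is one of them. If $\varphi(p^0)\le0<\varphi(p^1)$, the curve through $(p^0,0)$ is pushed up to at least $\varphi(p^1)$. Yet demand changes only within distance $\delta$ of the graph of $\varphi$.

If $\varphi'$ is of order $m$ and $\varphi''$ is small, the restriction $y''\le1$ allows $\delta$ to be of order $m^2$. Welfare then changes by $m$, while the squared $L^2$ distance between the demands is of order $m^4$. A layer in a known position is therefore detectable when $m\gg n^{-1/4}$.

However, the layer can lie anywhere in a strip of height $m$. Divide the strip into $m^{-2}$ boxes of width $m$ and height $m^2$. A chi-square test on these boxes has power when $nm^4\gg\sqrt{m^{-2}}$, that is, when $m\gg n^{-1/5}$. With $J$ goods there are $m^{-J}$ boxes, and the condition becomes $m\gg n^{-2/(J+8)}$.

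Two things need to be proved. Every rational demand with a different welfare effect must leave such a trace, and no test can exploit the connectedness of the layer to do substantially better.

## 3 General setup

Let $d=J-1\ge1$ and let the last good be the numeraire. Prices of the other goods lie in a compact rectangle $\Pi\subset(0,\infty)^d$, whose interior contains two distinct points $p^0$ and $p^1$. Income lies in $\mathcal W=[w^0-\bar w,w^0+\bar w]\subset(0,\infty)$. A budget is a point $z=(p,w)$ of $\mathcal Z=\Pi\times\mathcal W$. The quantities of the first $d$ goods lie in
$$\mathcal Y(z)=\{x\in\mathbb R^d_+:\ p\cdot x\le w,\ \|x\|\le L\}.$$
We assume $\bar w>L\operatorname{diam}(\Pi)$, so that compensated budgets stay in the support of the data.

An *expenditure function* is a continuous map $e:\Pi\times\mathbb R\to\mathbb R$ such that $e(\cdot,u)$ is concave, $e(p,\cdot)$ is an increasing bijection, and $e(p^0,u)=u$. The last condition measures utility in money at prices $p^0$. We say that $e$ *generates* $g$ if, whenever $z=(p,e(p,u))\in\mathcal Z$,
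$$e(\tilde p,u)\le e(p,u)+g(z)\cdot(\tilde p-p)\qquad\text{for all }\tilde p\in\Pi. \tag{1}$$

This is the Slutsky restriction without derivatives. It holds whenever $g$ maximizes a continuous, strictly increasing utility function, with $e(p,u)=u$ for $u\le0$. Conversely, let $v(p,\cdot)$ be the inverse of $e(p,\cdot)$. Under (1), a feasible demand $g$ maximizes the utility function $(x,x_J)\mapsto\min_{p\in\Pi}v(p,p\cdot x+x_J)$.

The parameter of interest is
$$\theta(e)=e(p^1,w^0).$$
The compensating variation is $\theta-w^0$, and the cost of living index is $\theta/w^0$. Exchanging the two prices gives the equivalent variation.

### 3.1 Assumptions and main result

**Assumption 1.** The data $\{Y_i,Z_i\}_{i=1}^n$, with $Z_i=(p_i,w_i)$ and $n\ge4$, are a random sample from a distribution $P$ under which $Y\in\mathcal Y(Z)$. The budget $Z$ has a density $f$ on $\mathcal Z$ with $1/C_f\le f\le C_f$.

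**Assumption 2.** The expenditure function $e$ generates a version $g$ of $E(Y\mid Z=z)$ with $g(z)\in\mathcal Y(z)$ for all $z$.

Let $\mathcal M$ be the set of all pairs $(P,e)$ satisfying these assumptions, with $L$ and $C_f$ known. An interval $CI$ is *valid* if
$$\inf_{(P,e)\in\mathcal M}P(\theta(e)\in CI)\ge1-\alpha.$$
If several preferences generate the same demand, this requires coverage for each of them.

Fix $B\ge1$ with $1/B<\bar w-L\operatorname{diam}(\Pi)$, and let $U=[w^0-1/B,w^0+1/B]$. By (1), $e(\cdot,u)$ is $L$-Lipschitz along any segment on which its values lie in $\mathcal W$. Starting from $p^0$, it follows that for $u\in U$ it is $L$-Lipschitz on $\Pi$ and its graph lies in $\mathcal Z$.

Let $\mathcal E(B)$ be the set of *regular* expenditure functions. These are twice continuously differentiable on $\Pi\times U$, and on that set they satisfy
$$1/B\le\partial_ue\le B,\qquad\|\nabla_pe\|\le L,\qquad\|\nabla^2e\|\le B.$$

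Our interval starts from any estimator $\hat e\in\mathcal E(B)$ computed from the first half of the sample. The true $e$ need not belong to $\mathcal E(B)$. Let $\hat\theta=\theta(\hat e)$. On the strip $\hat S=\{(p,\hat e(p,u)):p\in\Pi,\ u\in U\}\subset\mathcal Z$, define the fitted demand $\hat g(p,\hat e(p,u))=\nabla_p\hat e(p,u)$.

We test the fit on the second half of the sample, with additional tests near $p^0$ and $p^1$. Choose $r>0$ such that the $2r$-neighborhood of the segment $[p^0,p^1]$ lies in $\Pi$. Let $\Pi_0$ be the $r$-neighborhood of the segment. For $j\ge1$, let $\Pi_j$ be the union of the balls of radius $r2^{-j}$ around $p^0$ and $p^1$.

Let $K$ be the constant in Lemma 1 of the appendix, and set $t_0=\min\{1,\,r/(3\sqrt d),\,1/(2BK)\}^2$. For a tolerance $t\in(0,t_0]$ define
$$\gamma=\frac{d+1}{d+9},\qquad m_j=t2^{\gamma j},\qquad j(t)=\max\{j\ge0:m_j\le2^{-j}\}.$$
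Notice that $t\le m_j\le\sqrt t$ for $j\le j(t)$.

For each such $j$, partition $\mathbb R^d$ into a grid of cubes of side $m_j$, and partition $\mathbb R$ into intervals of length $m_j^2$. Let $\mathcal A_j$ be the collection of boxes
$$A=\{(p,\hat e(p,u)):p\in Q,\ u\in I\},$$
where the cube $Q$ meets the closed $2\sqrt d\,m_j$-neighborhood of $\Pi_j$ and the interval $I$ lies in $[w^0-Km_j,w^0+Km_j]$. These boxes are disjoint subsets of $\hat S$. With $p_A$ the center of $Q$, define
$$\zeta_{iA}=\mathbf 1(Z_i\in A)\begin{pmatrix}Y_i-\hat g(Z_i)\\ (Y_i-\hat g(Z_i))\cdot(p_i-p_A)/m_j\end{pmatrix}.$$
The test statistics are
$$\hat H_j(t)=\frac{2^{jd}}{m_j^{d+6}}\,\frac1{n_2(n_2-1)}\sum_{i\ne k}\sum_{A\in\mathcal A_j}\zeta_{iA}\cdot\zeta_{kA},$$
where $i$ and $k$ range over the $n_2=\lceil n/2\rceil$ observations of the second half.

We *accept* $t$ if $\hat H_j(t)\le1$ for all $j\le j(t)$. Consider the grid of values $2^kC_\alpha\tau_n\le t_0$, $k\ge0$, where $C_\alpha\ge1$ is chosen in Appendix B. Let $\hat t$ be the smallest grid value that is accepted together with all larger grid values. We report
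$$CI=[\hat\theta-BK\hat t,\ \hat\theta+BK\hat t\,].$$
If there is no such value, we report $[\hat\theta-2\bar w,\hat\theta+2\bar w]$.

**Theorem 1.** *For any estimator $\hat e\in\mathcal E(B)$ based on the first half of the sample, $CI$ is valid. Moreover, for every $(P,e)\in\mathcal M$,*
$$E|CI|\le C\left(\tau_n+E\Delta^{2/3}\right),\qquad\text{where }\Delta=\operatorname*{ess\,sup}_{z\in\hat S}\|\hat g(z)-g(z)\|.$$

Let $\mathcal M(B)$ contain the pairs in $\mathcal M$ for which $e\in\mathcal E(B)$ and $g$ has continuous partial derivatives up to order three, all bounded by $B$.

**Corollary 1.** *There is an estimator $\hat e$ for which $CI$ is valid and*
$$\sup_{(P,e)\in\mathcal M(B)}E|CI|\le Cn^{-2/(J+8)}.$$

**Remark 1.** No valid interval with $\alpha<1/2$ shrinks uniformly over all of $\mathcal M$, so length must be assessed on a smaller class. To see why, let $h$ be continuous and nonincreasing, equal to a small $h_0>0$ on $(-\infty,0]$, and zero on $[1,\infty)$. For a small positive vector $\bar x$ and $k\in\{0,1\}$, let
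$$e_k(p,u)=u+\bar x\cdot(p-p^0)-|(p^1-p^0)\cdot(p-p^0)|\,h\big(k+(u-w^0)/\epsilon\big).$$
The two values of $\theta$ differ by $h_0\|p^1-p^0\|^2$ for every $\epsilon$. As $\epsilon\to0$, the two demands have the same limit almost everywhere. With distributions constructed as in (6) below, the two samples become indistinguishable.

### 3.2 Uniform confidence bands

The result extends to the whole expenditure function, and hence to many welfare comparisons at once. Let $\Pi'$ be a compact subset of the interior of $\Pi$, and let $U'=[w^0-1/(2B),w^0+1/(2B)]$.

**Corollary 2.** *There are data dependent functions $\hat e_l$ and $\hat e_h$ such that, for all $(P,e)\in\mathcal M$,*
$$P\big(\hat e_l\le e\le\hat e_h\text{ on }\Pi'\times U'\big)\ge1-\alpha.$$
*If $(P,e)\in\mathcal M(B)$, then with probability at least $1-1/n$,*
$$\sup_{\Pi'\times U'}(\hat e_h-\hat e_l)\le C(\log n/n)^{2/(J+8)}.$$

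## 4 Optimality

The lower bound holds at each distribution that satisfies the following condition.

**Assumption 3.** We have $e\in\mathcal E(B)$. The Slutsky matrix $\nabla_p^2e$ has eigenvalues at most $-1/B$ on $\Pi\times U$. The matrix $\Sigma(z)=\operatorname{Var}(Y\mid Z=z)$ has eigenvalues at least $1/B$.

**Theorem 2.** *Let $\alpha<1/2$ and $\beta>0$. There are $c>0$ and $n_0$, which also depend on $\beta$, with the following property. For every $n\ge n_0$, every valid interval $CI^*$, and every $(P,e)\in\mathcal M$ satisfying Assumption 3,*
$$P\big(|CI^*|\ge c\,\underline\tau_n\big)\ge1-2\alpha-\beta,\qquad\text{where }\underline\tau_n=\begin{cases}n^{-2/(J+8)}&\text{if }J\ge3,\\(n\log n)^{-1/5}&\text{if }J=2.\end{cases}$$

Consequently, for $J\ge3$, the smallest expected length of a valid interval is of exact order $n^{-2/(J+8)}$ at every element of $\mathcal M(B)$ satisfying Assumption 3. A single interval attains this order at all of them. The theorem also shows that the band in Corollary 2 is optimal at these elements up to a logarithmic factor.

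**Remark 2.** The alternatives in the proof have expenditure functions that are as many times differentiable as $e$. Their demands converge uniformly to $g$. Assuming differentiability without bounding the derivatives therefore does not improve the rate.

The next result shows that comparing two demand functions cannot reveal this rate.

**Corollary 3.** *Let $(P,e)$ and $(\tilde P,\tilde e)$ belong to $\mathcal M$, with demands $g$ and $\tilde g$, and let $e\in\mathcal E(B)$. If $\int_{\mathcal Z}\|\tilde g-g\|^2\le1/n$, then*
$$|\theta(\tilde e)-\theta(e)|\le C\tau_n^{(J+4)/(J+3)}.$$

## 5 Conclusion

With bounded quantities and continuously distributed exogenous budgets, rationality of mean demand can replace smoothness as the basis for valid welfare inference. At smooth preferences with strict substitution and nondegenerate errors, the attainable precision is $n^{-2/(J+8)}$, up to a logarithmic factor when there are two goods. Intervals that shrink polynomially faster must rely on further assumptions.

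Several questions remain. We have not closed the logarithmic gap for two goods, and our constants are not tuned for applications. The alternatives in Theorem 2 have large income effects of both signs, so assuming that goods are normal may permit shorter intervals. Finally, we do not treat endogenous prices or unrestricted preference heterogeneity. Under the latter, average welfare is only partially identified (Hausman and Newey 2016).

## A Useful lemmas

In this appendix $\hat e\in\mathcal E(B)$ is fixed and $(P,e)\in\mathcal M$. Write $D=g-\hat g$ on $\hat S$ and $\mu_A=E\zeta_{iA}$. The mean of $\hat H_j(t)$ is
$$H_j(t)=2^{jd}m_j^{-d-6}\sum_{A\in\mathcal A_j}\|\mu_A\|^2.$$
The bounds on $f$ and $\partial_u\hat e$, together with $m_j\le2^{-j}$, give
$$cm_j^{d+2}\le P(Z\in A)\le Cm_j^{d+2},\qquad\#\mathcal A_j\le CK2^{-jd}m_j^{-d-1}. \tag{2}$$

**Lemma 1.** *The constant $K$ can be chosen so that the following holds for all $t\le t_0$. If $H_j(t)\le2$ for all $j\le j(t)$, then $|\theta(e)-\hat\theta|\le BKt$.*

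*Proof.* The constants in this proof do not depend on $K$. Take $K>L$, and put $\rho=(K-L)t$ and $e^*=e(\cdot,w^0)$. Define $y:\Pi\to[-\rho,\rho]$ by
$$\hat e(p,w^0+y(p))=\operatorname{median}\{\hat e(p,w^0-\rho),\ e^*(p),\ \hat e(p,w^0+\rho)\}.$$
Then $y$ is Lipschitz and $y(p^0)=0$.

Let $M(p)=\|D(p,e^*(p))\|$ if $|y(p)|<\rho$, and $M(p)=0$ otherwise. Thus $M\le2L$. By (1), $\nabla e^*(p)=g(p,e^*(p))$ for almost every $p$. Differentiating the definition of $y$ on $\{|y|<\rho\}$, and using $\nabla y=0$ almost everywhere on $\{|y|=\rho\}$, we get
$$\|\nabla y\|\le BM\quad\text{almost everywhere.} \tag{3}$$

*Step 1: an error at one budget forces an error on a box.* Fix $j\le j(t)$ and write $m=m_j$. Suppose $p^*\in\Pi_j$ and $M=M(p^*)\ge36dB^3m$. Define
$$w^*=e^*(p^*),\quad z^*=(p^*,w^*),\quad u^*=w^0+y(p^*),\quad\nu=D(z^*)/M,\quad\eta=\frac{Mm}{4B}.$$
Let $Q$ be the grid cube containing $p^*-2\sqrt d\,m\nu$. Since $\eta\ge2m^2$, there is a grid interval $I\subset[u^*-2\eta,u^*-\eta]$. Since $\rho+2\eta\le Km$, the corresponding box $A$ belongs to $\mathcal A_j$.

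Take $z=(p,w)=(p,\hat e(p,u))\in A$ and let $q=p^*-p$. Then $\nu\cdot q\ge m$ and $\|q\|\le3\sqrt d\,m$. The remainder in a first order expansion of $\hat e$ in prices between $p$ and $p^*$ is at most
$$R=\tfrac92dBm^2\le\frac{Mm}{8B^2}.$$
Therefore
$$\begin{aligned}w-w^*+g(z^*)\cdot q&=[\hat e(p,u)-\hat e(p,u^*)]+[\hat e(p,u^*)-w^*+\hat g(z^*)\cdot q]+D(z^*)\cdot q\\&\ge-2B\eta-R+Mm>0.\end{aligned}$$
Applying (1) at $z^*$ gives $w>e^*(p)$. The true utility at $z$ thus exceeds $w^0$, and applying (1) at $z$ gives $w+g(z)\cdot q>w^*$. On the other hand,
$$w+\hat g(z)\cdot q\le\hat e(p^*,u)+R\le w^*-\eta/B+R.$$
Subtracting, we find $D(z)\cdot(p^*-p)\ge Mm/(8B^2)$ for every $z\in A$.

The expectation of $\mathbf 1(Z_i\in A)D(Z_i)\cdot(p^*-p_i)$ is the inner product of $\mu_A$ with $(p^*-p_A,-m)$, a vector of norm at most $Cm$. By (2),
$$\|\mu_A\|\ge cMm^{d+2}. \tag{4}$$

*Step 2: summing over cubes.* For each grid cube $Q$ that meets $\Pi_j$, let $M_Q=\sup_{Q\cap\Pi_j}M$. There are at most $C2^{-jd}m^{-d}$ such cubes. If $M_Q\ge72dB^3m$, apply (4) at a point of $Q\cap\Pi_j$ where $M\ge M_Q/2$. The prices in the resulting box lie within $3\sqrt d\,m$ of that point, so each box is used at most $C$ times. Hence
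$$\sum_QM_Q^2\le C2^{-jd}m^{2-d}+Cm^{-2d-4}\sum_A\|\mu_A\|^2\le C2^{-jd}m^{2-d}, \tag{5}$$
where the last inequality uses $H_j(t)\le2$.

By (3), (5), and the Cauchy–Schwarz inequality, the average of $\|\nabla y\|$ over $\Pi_j$ is at most $Cm_j$. For $j=j(t)$ we have $m_j\ge2^{-j}/4$. In that case (5) also gives $\|\nabla y\|\le Cm_j$ almost everywhere on $\Pi_j$.

*Step 3: from gradients to values.* This is the argument behind Morrey's inequality. Let $\bar y_j^k$ be the average of $y$ over the ball of radius $r2^{-j}$ around $p^k$, for $k=0,1$. The Poincaré inequality on the convex set $\Pi_0$ and on these balls gives
$$|\bar y_0^0-\bar y_0^1|\le Cm_0,\qquad|\bar y_j^k-\bar y_{j+1}^k|\le C2^{-j}m_j\quad\text{for }j<j(t).$$
For $j=j(t)$, the uniform gradient bound gives $|y(p^k)-\bar y_j^k|\le C2^{-j}m_j$. Since $\gamma<1$,
$$|y(p^1)|\le C\sum_j2^{-j}m_j\le C_1t.$$
Choose $K=L+C_1+1$. Then $|y(p^1)|<\rho$, so $\theta(e)=\hat e(p^1,w^0+y(p^1))$. The claim follows from $\partial_u\hat e\le B$. □

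**Lemma 2.** *Let $\tau_n\le t\le t_0$, $j\le j(t)$, and $s_j=2^{-j/2}(\tau_n/t)^{(d+9)/2}$. Then*
$$\operatorname{Var}\hat H_j(t)\le C_2s_j(1+H_j(t))\qquad\text{and}\qquad H_j(t)\le C\Delta^2/t^3.$$

*Proof.* Write $m=m_j$. The boxes are disjoint and $\|\zeta_{iA}\|\le C$. By (2),
$$E\Big(\sum_A\zeta_{iA}\cdot\mu_A\Big)^2\le Cm^{d+2}\sum_A\|\mu_A\|^2,$$
and, for $i\ne k$,
$$E\Big(\sum_A\zeta_{iA}\cdot\zeta_{kA}\Big)^2\le C\sum_AP(Z\in A)^2\le C2^{-jd}m^{d+3}.$$
The variance formula for a U-statistic of order two yields
$$\operatorname{Var}\hat H_j\le C\left(\frac{2^{jd}}{nm^4}H_j+\frac{2^{jd}}{n^2m^{d+9}}\right).$$
The second fraction equals $s_j^2\le s_j$. The first equals $s_j2^{jd/2}m^{(d+1)/2}$, which is at most $s_j$ because $m\le2^{-j}$. This proves the variance bound.

Finally, $\|\mu_A\|\le C\Delta m^{d+2}$. With (2), this gives $H_j\le C\Delta^2m^{-3}\le C\Delta^2t^{-3}$. □

## B Proofs of Theorem 1 and the corollaries

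*Proof of Theorem 1.* Condition on the first half of the sample. The fallback interval always covers, because $\theta(e)$ and $\hat\theta$ lie in $\mathcal W$.

Noncoverage therefore requires a grid value $t$ with $BKt<|\theta(e)-\hat\theta|$. It also requires acceptance of the largest such value, which is conditionally nonrandom. At that value, Lemma 1 gives a $j$ with $H_j>2$. By Lemma 2 and Chebyshev's inequality,
$$P(\hat H_j\le1)\le\frac{C_2s_j(1+H_j)}{(H_j-1)^2}\le3C_2C_\alpha^{-5}.$$
Choosing $C_\alpha\ge1$ to make this at most $\alpha$ proves validity.

Next, Lemma 2 gives a constant $C_3$ such that all $H_j(t)\le1/2$ when $t\ge C_3\Delta^{2/3}$. Such a grid value is rejected with probability at most $\sum_j6C_2s_j\le C(\tau_n/t)^5$. By construction,
$$|CI|\le C\Big(\tau_n+\sum_tt\,\mathbf 1(t\text{ is rejected})\Big),$$
where the sum is over the grid. This includes the fallback case, in which either the grid is empty and $\tau_n>t_0/C_\alpha$, or a value above $t_0/2$ is rejected.

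The grid is geometric. The values below $C_3\Delta^{2/3}$ therefore sum to at most $2C_3\Delta^{2/3}$, and the others contribute at most $C\tau_n$ in expectation. Averaging over the first half of the sample completes the proof. □

*Proof of Corollary 1.* There is an estimator $\check g$ with $E\sup_{\mathcal Z}\|\check g-g\|\le C(\log n/n)^{3/(J+6)}$ uniformly over $\mathcal M(B)$, which is the rate of Stone (1982). For example, fit a quadratic by least squares on each cell of a rectangular partition with sides of order $h=(\log n/n)^{1/(J+6)}$, and truncate each coordinate to $[0,L]$. By Bernstein's inequality and a union bound, with probability at least $1-C/n$ all rescaled Gram matrices have eigenvalues bounded below and the error is at most $C(h^3+\sqrt{\log n/(nh^J)})$.

Take a countable subset of $\mathcal M(B)$ whose demands are dense, in the supremum norm, among the demands of that class. Let $\hat e$ belong to the first element whose demand minimizes the distance to $\check g$ up to $1/n$. Then $\Delta\le2\sup\|\check g-g\|+1/n$ on $\mathcal M(B)$. Hence
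$$E\Delta^{2/3}\le C(\log n/n)^{2/(J+6)}\le C\tau_n.\qquad\square$$

*Proof of Corollary 2.* The proofs above apply with $(p^1,w^0)$ replaced by any $(p,u)\in\Pi'\times U'$, with common constants. Indeed, $r$ can be chosen uniformly, and $Km_j\le1/(2B)$ keeps all boxes in $\hat S$.

Take a product grid in $\Pi'\times U'$ with mesh $1/n$ and at most $Cn^J$ points, including the endpoints of $U'$. Split the sample into an odd number $k$ of blocks of size $\lfloor n/k\rfloor$, where $k$ is a large multiple of $\log n$. For the finitely many $n$ with blocks of fewer than four observations, report $\mathcal W$.

At each grid point, compute the interval of Corollary 1 with coverage $7/8$ on each block. Let $l$ and $h$ be the medians of the lower and upper endpoints. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ a majority of the intervals covers at every grid point. In that case $l\le e\le h$ on the grid.

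For general $(p,u)$, let $\bar p$ be a nearest grid price and let $u^-\le u\le u^+$ be the adjacent grid utilities. Set
$$\hat e_l(p,u)=l(\bar p,u^-)-L/n,\qquad\hat e_h(p,u)=h(\bar p,u^+)+L/n.$$
Coverage follows because $e$ is $L$-Lipschitz in $p$ and increasing in $u$.

On $\mathcal M(B)$, Markov's inequality shows that each interval both covers and has length at most $C\tau_{\lfloor n/k\rfloor}$ with probability at least $3/4$. With probability at least $1-1/n$, a majority does so at every grid point. Then $l$ and $h$ are within $C\tau_{\lfloor n/k\rfloor}$ of $e$ on the grid, and $\partial_ue\le B$ gives the width bound. □

*Proof of Corollary 3.* Apply Lemma 1 with $e$ in the role of $\hat e$ and $(\tilde P,\tilde e)$ as the truth. By the Cauchy–Schwarz inequality and (2), $\sum_A\|\mu_A\|^2\le Cm_j^{d+2}/n$. Since $d\ge4\gamma$ and $2^j\le t^{-1/(1+\gamma)}$,
$$H_j(t)\le Cn^{-1}2^{j(d-4\gamma)}t^{-4}\le Cn^{-1}t^{-(d+4)/(1+\gamma)}.$$
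This is at most $2$ when $t$ is a large multiple of $n^{-(1+\gamma)/(d+4)}=\tau_n^{(J+4)/(J+3)}$. If that $t$ exceeds $t_0$, the claim follows from $|\theta(\tilde e)-\theta(e)|\le2\bar w$. □

## C Proof of Theorem 2

Fix $(P,e)\in\mathcal M$ satisfying Assumption 3. Let $\kappa=d+2$. Choose an infinitely differentiable $G$ supported in $[-1,1]$ whose derivative $F=G^{(\kappa)}$ satisfies $F(0)=1$. We first construct rational alternatives and then randomize their shape.

**Lemma 3.** *There is $c_0>0$ with the following property. Let $\delta>0$, and let $\varphi$ be a smooth function on $\Pi$ with $\varphi(p^0)\le0\le\varphi(p^1)$ and*
$$\delta+|\varphi|+\|\nabla\varphi\|+\|\nabla\varphi\|^2/\delta+\|\nabla^2\varphi\|\le c_0.$$
*For $|x|\le1/B$ define*
$$D_\varphi\big(p,e(p,w^0+x)\big)=\partial_ue(p,w^0+x)\,F\Big(\frac{x-\varphi(p)}\delta\Big)\nabla\varphi(p),$$
*and set $D_\varphi=0$ elsewhere. Define $P_\varphi$ by*
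$$\frac{dP_\varphi}{dP}=1+(Y-g(Z))^\top\Sigma(Z)^{-1}D_\varphi(Z). \tag{6}$$
*Then there is an expenditure function $e_\varphi$ with $(P_\varphi,e_\varphi)\in\mathcal M$ and $\theta(e_\varphi)\ge\theta(e)+\varphi(p^1)/B$.*

*Proof.* Let $\Psi(s,x)$ solve
$$\partial_s\Psi=F((\Psi-s)/\delta),\qquad\Psi(\varphi(p^0),x)=x.$$
The right side of the differential equation is bounded and Lipschitz. Thus $\Psi$ is globally defined and each $\Psi(s,\cdot)$ is an increasing bijection. Put
$$e_\varphi(p,u)=e\big(p,\ w^0+\Psi(\varphi(p),u-w^0)\big).$$
This function is continuous, is an increasing bijection in $u$, and satisfies $e_\varphi(p^0,u)=u$.

For $|s|\le c_0$ and $|x|\ge2c_0$ we have $\Psi(s,x)=x$. If $2c_0<1/B$, it follows that $e_\varphi(\cdot,u)=e(\cdot,u)$ for $u\notin U$. For $u\in U$, the second argument of $e$ remains in $U$.

Fix $u\in U$ and let $y(p)=\Psi(\varphi(p),u-w^0)$. With $F$ and $F'$ evaluated at $(y-\varphi)/\delta$,
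$$\nabla y=F\,\nabla\varphi,\qquad\nabla^2y=\delta^{-1}F'(F-1)\,\nabla\varphi\nabla\varphi^\top+F\,\nabla^2\varphi.$$
Both have norm at most $Cc_0$. The price Hessian of $e_\varphi$ therefore differs from $(\nabla_p^2e)(p,w^0+y(p))$ by at most $Cc_0$, and it is negative definite for small $c_0$. Hence $e_\varphi$ is an expenditure function.

Let $g_\varphi$ be its price gradient on the strip where $u\in U$, and let $g_\varphi=g$ elsewhere. Then $e_\varphi$ generates $g_\varphi$. By the chain rule, $g_\varphi=g+D_\varphi$ almost everywhere.

For small $c_0$, the density (6) is positive. It has conditional mean one given $Z$, so $P_\varphi$ satisfies Assumption 1. The conditional mean of $Y$ under $P_\varphi$ is $g+D_\varphi$. Thus $g_\varphi(z)\in\mathcal Y(z)$ almost everywhere, and by continuity everywhere on the strip. This verifies Assumption 2.

Finally, $F(0)=1$ implies that $s\mapsto s$ solves the differential equation. Solutions do not cross, and $\Psi(\varphi(p^0),0)=0\ge\varphi(p^0)$. Hence $\Psi(\varphi(p^1),0)\ge\varphi(p^1)$, and $\partial_ue\ge1/B$ gives the last claim. □

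We now define the random shape. Let $m=2^{-N}$ with $N\ge1$. For $j=0,\dots,N$ set
$$\ell_j=2^jm,\qquad a_j=2^{-j/2}+\ell_j^{1/2}+1/N,\qquad R_j=a_j\ell_j.$$
Let $\chi:\mathbb R^d\to[0,1]$ be infinitely differentiable, supported in $(-1,1)^d$, and equal to one on $[-1/2,1/2]^d$. Let $\xi_{jk}$, $k\in\mathbb Z^d$, be independent variables with a common infinitely differentiable density $\pi$ supported in $[-1,1]$. Define
$$X_j(p)=R_j\sum_k\xi_{jk}\,\chi(p/\ell_j-k),\qquad X=\sum_{j=0}^NX_j.$$
Since $\sum_ja_j\le C$, every realization satisfies
$$|X|+\|\nabla X\|\le C_4,\qquad\|\nabla^2X\|\le C_4/m,\qquad\sum_{i\le j}|X_i|\le C\ell_j. \tag{7}$$
At each point and each level, some bump equals one and therefore has zero gradient there.

Let $\tilde X$ be an independent copy of $X$. Let $\Pi^+$ be the set of points within distance $2$ of $\Pi$ in the maximum norm, and define
$$\Gamma(a)=m^{-1}\big|\{p\in\Pi^+:|X(p)-\tilde X(p)-a|\le m\}\big|.$$
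The next lemma shows that two independent layers overlap little. Its proof adapts the local nondeterminism argument for local times (Berman 1973).

**Lemma 4.** *Let $b_N=1$ if $d\ge2$ and $b_N=N^2$ if $d=1$. Then $E\,\Gamma(a)^k\le k!\,(Cb_N)^k$ for all $a\in\mathbb R$ and all integers $k\ge1$.*

*Proof.* Let $\mathcal O(q)$ be the event $|X(q)-\tilde X(q)-a|\le m$. Then
$$E\,\Gamma(a)^k=m^{-k}\int_{(\Pi^+)^k}\Pr\big(\mathcal O(q_1)\cap\dots\cap\mathcal O(q_k)\big)\,dq_1\cdots dq_k.$$
Let $\varrho=\min\{1,\min_{i<k}\|q_k-q_i\|_\infty\}$.

If $\varrho\ge2m$, choose $j$ with $2\ell_j\le\varrho<4\ell_j$. A level $j$ bump that equals one at $q_k$ vanishes at $q_1,\dots,q_{k-1}$. Condition on $\tilde X$ and on all coefficients except the coefficient of this bump. The first $k-1$ events are then determined, and $\mathcal O(q_k)$ has probability at most $Cm/R_j$. If $\varrho<2m$, simply omit the last event.

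Since $R_j\ge\ell_j^{3/2}$ and $R_j\ge\ell_j/N$, both cases give
$$\Pr\Big(\bigcap_{i\le k}\mathcal O(q_i)\Big)\le Cm\min\Big\{\varrho^{-3/2},\frac N{\varrho+m}\Big\}\Pr\Big(\bigcap_{i<k}\mathcal O(q_i)\Big).$$
For $d\ge2$, the bound $\varrho^{-3/2}\le1+\sum_{i<k}\|q_k-q_i\|_\infty^{-3/2}$ shows that $\varrho^{-3/2}$ has integral at most $Ck$ over $q_k\in\Pi^+$. For $d=1$, the integral of $N/(\varrho+m)$ is similarly at most $CkN^2$. Induction on $k$ completes the proof. □

*Proof of Theorem 2.* Let $\Lambda$ be a fixed affine function with $\Lambda(p^0)=-C_4$ and $\Lambda(p^1)=C_4+1$. Set
$$\varphi=\epsilon m(\Lambda+X),\qquad\delta=\epsilon m^2.$$
By (7), Lemma 3 applies to every realization if $\epsilon$ is a sufficiently small constant. It gives
$$\theta(e_\varphi)\ge\theta(e)+\epsilon m/B. \tag{8}$$
Let $\bar P$ be the mixture of the sample distributions $P_\varphi^n$, and put $\lambda=n^2m^{d+9}$. We show that $\bar P$ is close to $P^n$ when $\lambda b_N$ is small. A tilde denotes a quantity built from $\tilde X$.

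*Step 1: the second moment.* By (6) and $1+x\le e^x$,
$$E_{P^n}\Big(\frac{d\bar P}{dP^n}\Big)^2=E\Big(1+\int D_\varphi^\top\Sigma^{-1}D_{\tilde\varphi}\,f\Big)^n\le E\exp(T_0),$$
where $T_0=n\int D_\varphi^\top\Sigma^{-1}D_{\tilde\varphi}\,f$. The change of variables $w=e(p,w^0+\epsilon ms)$ gives
$$T_0=nm^3\int_\Pi\int_{\mathbb R}V^\top\Omega\,\tilde V\,ds\,dp,\qquad V(p,s)=F\Big(\frac{s-\Lambda(p)-X(p)}m\Big)\nabla(\Lambda+X)(p).$$
Here $\Omega=\epsilon^3(\partial_ue)^3f\,\Sigma^{-1}$ for $|\epsilon ms|\le1/B$, and $\Omega=0$ otherwise. This matrix is nonrandom and bounded.

For $j=0,\dots,N+1$, let $\mathcal F_j$ be generated by the coefficients of both copies at levels $i\ge j$. Define
$$V_j=E(V\mid\mathcal F_j),\qquad T_j=nm^3\iint V_j^\top\Omega\,\tilde V_j.$$
Independence of the two copies implies $T_j=E(T_0\mid\mathcal F_j)$.

*Step 2: averaging over fine levels nearly removes the signal.* For any real $x_0$ and any $R>0$, integrating by parts $\kappa$ times gives
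$$\int F\Big(\frac{x_0-Rx}m\Big)\pi(x)\,dx=\Big(\frac mR\Big)^\kappa\int G\Big(\frac{x_0-Rx}m\Big)\pi^{(\kappa)}(x)\,dx.$$
For $j\ge1$, apply this identity to the coefficient of a level $j-1$ bump that equals one at $p$. This coefficient does not affect $\nabla X(p)$, and $R_{j-1}/m\ge2^{(j-1)/2}$. Hence
$$\|V_j(p,s)\|\le C2^{-j\kappa/2}, \tag{9}$$
which also holds for $j=0$.

Write $X_{>j}=\sum_{i>j}X_i$. By (7), whatever the coefficients at levels $i\le j$,
$$V_j(p,s)=0\quad\text{unless}\quad|s-\Lambda(p)-X_{>j}(p)|\le C_5\ell_j,\qquad j\le N. \tag{10}$$
Also $V_{N+1}$ vanishes unless $|s|\le C$. The constant $T_{N+1}$ therefore satisfies $|T_{N+1}|\le Cnm^{3+\kappa}\le C\sqrt\lambda$.

*Step 3: the martingale increments.* Fix $j\le N$ and condition on $\mathcal F_{j+1}$. Then $T_j$ is a function of finitely many independent pairs $(\xi_{jk},\tilde\xi_{jk})$. The pair with index $k$ affects the integrand only on the cube $Q_{jk}=\ell_j(k+(-1,1)^d)$.

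Call this cube *active* if $|X_{>j}-\tilde X_{>j}|\le2C_5\ell_j$ somewhere in $Q_{jk}\cap\Pi$. By (10), changing the pair of an inactive cube has no effect on $T_j$. By (9) and (10), changing the pair of an active cube changes $T_j$ by at most
$$\sigma_j=Cnm^32^{-j\kappa}\ell_j^{d+1}.$$
Let $S_j$ be $\sigma_j^2$ times the number of active cubes. It is $\mathcal F_{j+1}$-measurable.

We use the bounded differences inequality (McDiarmid 1989). If a function $T$ of independent variables changes by at most $c_k$ when its $k$th argument changes, then $E\exp(x(T-ET))\le\exp(x^2\sum_kc_k^2/8)$ for all real $x$. With $x=2$ this gives
$$E\big[\exp\{2(T_j-T_{j+1})-S_j/2\}\mid\mathcal F_{j+1}\big]\le1.$$
Iterating from $j=0$ to $j=N$ yields $E\exp\{2(T_0-T_{N+1})-\sum_jS_j/2\}\le1$. By the Cauchy–Schwarz inequality,
$$E\exp(T_0)\le\exp(C\sqrt\lambda)\Big(E\exp\Big\{\sum_jS_j/2\Big\}\Big)^{1/2}. \tag{11}$$

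*Step 4: counting active cubes.* By (7), $|X-\tilde X|\le C\ell_j$ throughout an active cube. These cubes lie in $\Pi^+$ and have bounded overlap. Their number is therefore at most
$$C\ell_j^{-d}\,m\sum_{|i|\le C2^j}\Gamma(im),$$
where $i$ ranges over the integers. Since $\kappa=d+2$, it follows that
$$S_j\le C\lambda\,2^{-j(d+2)}\sum_{|i|\le C2^j}\Gamma(im).$$
The total weight $\sum_j2^{-j(d+2)}2^j$ is bounded. Thus $\sum_jS_j$ is at most $C\lambda$ times a nonrandom convex combination of the variables $\Gamma(im)$. Jensen's inequality, Lemma 4, and (11) give
$$E_{P^n}\Big(\frac{d\bar P}{dP^n}\Big)^2\le\exp(C\sqrt\lambda)\,(1-C\lambda b_N)^{-1/2}$$
whenever $C\lambda b_N<1$.

*Step 5: conclusion.* The last bound tends to one as $\lambda b_N\to0$. Hence there is $c_\beta>0$ such that $\lambda b_N\le c_\beta$ implies that $\bar P$ and $P^n$ are within $\beta$ in total variation. Choose the smallest $N$ satisfying this inequality. For large $n$, the resulting $m$ is at least $c\,\underline\tau_n$.

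By validity and (8), $CI^*$ contains a point at or above $\theta(e)+\epsilon m/B$ with $\bar P$-probability at least $1-\alpha$. The same event has $P^n$-probability at least $1-\alpha-\beta$. The interval also contains $\theta(e)$ with $P^n$-probability at least $1-\alpha$. Therefore $|CI^*|\ge\epsilon m/B$ with probability at least $1-2\alpha-\beta$. □
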